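# Flow-INF: An Optimal Algorithm for Dominated Arms in Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsallis-INF plays a suboptimal arm only logarithmically often when the gaps between all arms are fixed. We ask what happens when just one gap is fixed: an arm is worse than another by $\Delta$ in every round, and the losses are otherwise adversarial. We show that Tsallis-INF can then play the dominated arm linearly often. We determine the best worst-case guarantee available to a consistent algorithm, including its constant. It is $(1+o(1))\,m\log T/d(\Delta)$ plays, where $m$ is the number of undominated arms and $d(\Delta)=\min_\mu \mathrm{kl}(\mu+\Delta,\mu)\approx 2\Delta^2$. Thus the Lai–Robbins price is paid once for every undominated arm. The upper bound comes from a new anytime algorithm, Flow-INF, whose regret in the rounds where it plays an arm scales with the square root of the number of those rounds. Without any tuning, its constant is optimal as $\Delta\to0$. A hybrid with Tsallis-INF also has minimax-order adversarial pseudo-regret, at the cost of replacing $m$ by $m+5/2$.

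**Keywords:** Multi-armed Bandits, Best of Both Worlds, Dominated Actions, Internal Regret, Tsallis Entropy

## 1 Introduction

The optimal pseudo-regret in a bandit problem with $K$ arms and $T$ rounds is of order $\log T$ for stochastic losses (Lai and Robbins, 1985) and $\sqrt{KT}$ for adversarial losses (Audibert and Bubeck, 2009). Zimmert and Seldin (2021) showed that Tsallis-INF attains both rates, answering a question of Bubeck and Slivkins (2012). Their logarithmic bound extends to stochastically constrained adversaries (Wei and Luo, 2018), who may move the mean losses but must keep the gap between every pair of arms fixed.

Suppose the constraint is imposed on one pair only. Arm $i$ is then worse than arm $j$ in every round, while the remaining arms may be better than both at some times and worse at others. Does Tsallis-INF still play arm $i$ only $O(\log T)$ times? Can any algorithm with small regret do so?

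The self-bounding analysis of Tsallis-INF and its refinements (Ito, 2021; Masoudian and Seldin, 2021) do not address this question. They bound the number of bad plays by the total regret, which in our setting can be negative. The bounds for individual arms by Zhan et al. (2025) assume that all losses are i.i.d. Bilodeau et al. (2023) treat a related mixture of competitive and uncompetitive actions, but with full information.

Dominated actions have received more attention in games. Small regret does not by itself exclude them (Viossat and Zapechelnyuk, 2013), although Hedge eliminates them quickly under full information (Cohen et al., 2017). Wu et al. (2022) and Wang et al. (2022) eliminate iteratively dominated actions from bandit feedback in polynomially many rounds, when all players follow a prescribed algorithm.

Against an arbitrary adversary, the natural tool is internal regret. Its bandit bounds grow at least as $\sqrt T$ (Stoltz, 2005; Blum and Mansour, 2007; Ito, 2020) and so allow order $\sqrt T/\Delta$ plays of a dominated arm. With full information, the time selection functions of Blum and Mansour (2007) replace $T$ by the number of plays of the action. We know of no bandit counterpart of that result, and of no logarithmic bound for a dominated arm among adversarial ones.

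Our contributions are as follows.

1. We give deterministic losses on three arms for which Tsallis-INF plays a dominated arm $\Omega(T)$ times, with either of its two loss estimators.
2. We introduce Flow-INF. Its regret in the rounds where it plays arm $i$ is $O(\sqrt{Kn_i\log (KT)}+K\log(KT))$, where $n_i$ is the expected number of these rounds.
3. We prove that the optimal number of plays of a $\Delta$-dominated arm is asymptotically $m\log T/d(\Delta)$. The upper and lower bounds match for every $\Delta\in(0,1)$ and $m<K$.
4. We combine Flow-INF with Tsallis-INF to obtain minimax-order adversarial regret together with the optimal order of dominated plays.

| Algorithm | Adversarial pseudo-regret | Plays of a $\Delta$-dominated arm |
|---|---|---|
| Tsallis-INF | $O(\sqrt{KT})$ | $\Omega(T)$ for $\Delta=1/4$ (Theorem 1) |
| Swap regret minimization (Stoltz, 2005; Ito, 2020) | $\tilde O(K\sqrt T)$ | $\tilde O(K\sqrt T/\Delta)$ |
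| Plain Flow-INF | $O(K\sqrt{T\log(KT)})$ | $m\log T/(2\Delta^2)$ |
| Hybrid Flow-INF with warm start | $O(\sqrt{KT})$ | $(m+\frac52)\log T/(2\Delta^2)$ |
| Any consistent algorithm | $o(T)$ | at least $m\log T/(2\Delta^2)$ |

*Table 1: Worst-case guarantees. The last three rows give the leading term as $T\to\infty$ and then $\Delta\to0$.*

Section 2 defines the problem and Section 3 the algorithm. Section 4 states the results, and Section 5 applies them to corruptions and games. Section 6 proves the upper bounds from three lemmas, and Section 7 concludes. The appendices prove the lower bounds and the lemmas.

## 2 Problem Setting

There are $K\ge2$ arms. In round $t$ the environment selects $\ell_t\in[0,1]^K$, and the learner draws $I_t\sim w_t$ and observes $\ell_{t,I_t}$. Both choices may depend on the history, and they are conditionally independent given it. We write $\mathbb E_t$ for expectation given the history before round $t$, and set

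$$\mathbb 1_t(i)=\mathbb 1\{I_t=i\},\qquad N_{t,i}=\sum_{s\le t}\mathbb 1_s(i),\qquad n_i=\mathbb E[N_{T,i}].$$

The pseudo-regret and the *regret of arm $i$* are

$$\overline{Reg}_T=\max_j\mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,j}),\qquad \overline{Reg}_T(i)=\max_j\mathbb E\sum_{t=1}^T\mathbb 1_t(i)(\ell_{t,i}-\ell_{t,j}).$$

The sum $\sum_i\overline{Reg}_T(i)$ is the swap pseudo-regret, and it bounds $\overline{Reg}_T$ from above.

Arm $i$ is *$\Delta$-dominated*, for $\Delta>0$, if there is a fixed distribution $q$ over the arms such that

$$\mathbb E_t[\ell_{t,i}-\langle q,\ell_t\rangle]\ge\Delta\quad\text{almost surely for all }t\le T.\tag{1}$$

The learner is not told $i$ or $q$. Condition (1) implies, with $C=0$, the *arm-wise self-bounding constraint*

$$\overline{Reg}_T(i)\ge\Delta n_i-C.\tag{2}$$

Under a stochastically constrained adversary with a unique best arm, every arm except one is dominated.

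## 3 The Flow-INF Algorithm

### 3.1 Regret Estimates

The algorithm has a *plain* and a *hybrid* version. Its parameters are a baseline $b\in(0,1)$ and a number $\bar\eta\in(0,1/b)$. We use the defaults $b=\frac12$ and $\bar\eta=1$, except in Theorem 5, which tunes the plain version. As in Zimmert and Lattimore (2019), we center the losses before importance weighting:

$$u_t=\ell_{t,I_t}-b,\qquad \hat u_{t,j}=\mathbb 1_t(j)\,u_t/w_{t,j}.$$

For distinct $i,j\in[K]$, let

$$\hat R_{t,ij}=\sum_{s\le t}\big(\mathbb 1_s(i)(u_s-\tau_s)-w_{s,i}\hat u_{s,j}\big).$$

The plain version has $\tau_t=0$ and row set $\mathcal R=[K]$. The hybrid version has row set $\mathcal R=\{0\}\cup[K]$, with

$$\hat R_{t,0j}=\sum_{s\le t}(u_s-\hat u_{s,j}),\qquad \tau_t=\frac4{\theta_t},\qquad \theta_t=5+\frac{\sqrt t}{K^{3/2}\log(4Kt)}.$$

The sequence $\theta_t$ is increasing because $4K>e^2$. For $i\in[K]$, unbiasedness gives

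$$\mathbb E\hat R_{T,ij}=\mathbb E\sum_{t\le T}\mathbb 1_t(i)(\ell_{t,i}-\ell_{t,j}-\tau_t),\qquad \mathbb E|\hat R_{T,ij}|\le2n_i.\tag{3}$$

Likewise, $\max_j\mathbb E\hat R_{T,0j}=\overline{Reg}_T$ and $\mathbb E|\hat R_{T,0j}|\le T$.

### 3.2 The Potential and the Sampling Rule

Define

$$\psi(\eta)=\max_{u\in[-b,1-b]}\{\eta u-\log(1+\eta u)\},\qquad G_n(x)=1+\int_0^{\bar\eta}e^{\eta x-\psi(\eta)n}\,d\eta.$$

The function $\psi$ is nondecreasing on $[0,\bar\eta]$, and $\psi(\eta)=O(\eta^2)$. For the default parameters,

$$\psi(\eta)=-\frac\eta2-\log\Big(1-\frac\eta2\Big)\le\frac{\eta^2}{8(1-\eta/2)}.\tag{4}$$

Tsallis-INF has one implicit normalization variable. We use one variable $x_i$ for each row. In round $t$, for $x\in\mathbb R^{\mathcal R}$, put

$$D_{ij}=x_i-\hat R_{t-1,ij},\qquad \rho_j=\frac{G_{N_{t-1,j}}(x_j)}{\prod_{i\in\mathcal R\setminus\{j\}}D_{ij}}\quad(j\in[K]).$$

On the open set where all $D_{ij}$ are positive, let

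$$P_t(x)=\begin{cases}\displaystyle\sum_{j=1}^K\rho_j,&\text{plain},\\[3mm] \displaystyle x_0+\sum_{j=1}^K\Big(\frac t{4D_{0j}}+\theta_t\log\rho_j+\frac{\rho_j}{\theta_t}\Big),&\text{hybrid}.\end{cases}$$

Set $p_j=\rho_j$ in the plain version. In the hybrid version, set $p_j=\theta_t+\rho_j/\theta_t$ and $v_j=t/(4D_{0j}^2)$.

> **Algorithm 1: Flow-INF.** For $t=1,2,\dots$
> 1. Compute the minimizer $x_t$ of $P_t$.
> 2. At $x_t$, form the rates $Q_{ij}=p_j/D_{ij}$ for distinct $i,j\in[K]$. In the hybrid version, add $v_j+p_j/D_{0j}$ to $Q_{ij}$.
> 3. Let $w_t$ be the stationary distribution of the continuous-time Markov chain with rates $Q$.
> 4. Draw $I_t\sim w_t$, observe $\ell_{t,I_t}$, and update $N$ and $\hat R$.

Step 1 is a smooth convex problem with a unique solution (Appendix B). All rates are positive, so $w_t$ is unique and has full support. If the terms involving $\rho_j$ and $p_j$ are removed from the hybrid version, then $w_t=v$, which is the sampling rule of Tsallis-INF with learning rate $4/\sqrt t$.

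The ingredients are known. Stationary distributions and importance-weighted pairwise regrets come from internal regret minimization (Foster and Vohra, 1999; Hart and Mas-Colell, 2001). The function $G$ is a mixture over learning rates, as in Squint (Koolen and van Erven, 2015). The factors $1/D_{ij}$ are a dual form of the log-barrier (Foster et al., 2016). What is new is their coupling: $\rho_j$ weighs the regret *of* arm $j$ against the estimated regrets of all other rows *to* arm $j$.

## 4 Main Results

### 4.1 Tsallis-INF Plays Dominated Arms

**Theorem 1.** *Consider Tsallis-INF with power $\frac12$ and the tuning of Zimmert and Seldin (2021, Theorem 1), with either importance-weighted or reduced-variance estimators. There is $c>0$ such that, for infinitely many $T$, some deterministic loss sequence on three arms has $\ell_{t,3}-\ell_{t,2}=\frac14$ for all $t$ and yet $n_3\ge cT$.*

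The proof is in Appendix C.

### 4.2 Analysis of Flow-INF

**Theorem 2.** *There is a universal constant $c$ such that, in every environment, for every $T\ge3$ and every arm $i$, Flow-INF satisfies*

$$\overline{Reg}_T(i)\le\sqrt{n_i\Lambda/2}+\Lambda+\gamma(n_i).\tag{5}$$

*Here*

$$\Lambda=\sum_{j=1}^K\log(1+n_j)+cK\log(K\log T)+\begin{cases}0,&\text{plain},\\ \frac52\log T,&\text{hybrid},\end{cases}\tag{6}$$

*while $\gamma=0$ for the plain version and $\gamma(n)=8K^{3/2}\sqrt{n+1}\,\log(4K(n+1))$ for the hybrid version. Moreover,*

$$\overline{Reg}_T=\begin{cases}O\big(K\sqrt{T\log(KT)}\big),&\text{plain},\\ O\big(\sqrt{KT}+K^2\log(KT)\big),&\text{hybrid}.\end{cases}$$

Only frequently played arms contribute a full $\log T$ to the sum in (6). This yields the following bound.

**Corollary 3.** *Let $S$ be a set of $K-m$ arms such that each $i\in S$ is $\Delta_i$-dominated, and let $\Delta_{\min}=\min_{i\in S}\Delta_i$. For every $i\in S$,*

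$$n_i\le\Big(\frac1{2\Delta_i^2}+\frac2{\Delta_i}\Big)\cdot\begin{cases}m\log T+O\big(K\log\frac{K\log T}{\Delta_{\min}}\big),&\text{plain},\\[1mm] (m+\frac52)\log T+o(\log T),&\text{hybrid}.\end{cases}$$

*The $o(\log T)$ term depends only on $K$, $\Delta_{\min}$ and $T$.*

Taking $m=1$ shows that both versions have asymptotic pseudo-regret $O(\sum_{i\ne i^*}\log T/\Delta_i)$ against stochastically constrained adversaries with a unique best arm $i^*$.

**Remark 4.** A warm start removes the term $K^2\log(KT)$. Run Tsallis-INF for $T_0=\lceil K^3\log^2K\rceil$ rounds and then start hybrid Flow-INF afresh. Since $K^2\log(KT)=O(\sqrt{KT})$ for $T\ge T_0$, the pseudo-regret is $O(\sqrt{KT})$ for all $T$. The bound of Corollary 3 increases by at most $T_0$.

### 4.3 The Exact Constant

Call an algorithm *consistent* if two conditions hold:

- its worst-case pseudo-regret is $o(T)$;
- for every $\delta>0$, its worst-case expected number of plays of a $\delta$-dominated arm is at most $T^{o(1)}$.

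Let $\mathcal E(m,\Delta)$ be the class of environments in which arms $m+1,\dots,K$ are $\Delta$-dominated. With $\mathrm{kl}$ denoting the Bernoulli relative entropy, define

$$d(\Delta)=\min_{0<\mu\le1-\Delta}\mathrm{kl}(\mu+\Delta,\mu).$$

As $\Delta\to0$, we have $d(\Delta)=2\Delta^2+O(\Delta^4)$.

**Theorem 5.** *Fix $1\le m<K$ and $\Delta\in(0,1)$. Every consistent algorithm, even one that knows $T$, satisfies*

$$\liminf_{T\to\infty}\ \sup_{\mathcal E(m,\Delta)}\ \min_{i>m}\frac{n_i}{\log T}\ge\frac m{d(\Delta)}.$$

*Conversely, there are parameters $b$ and $\bar\eta$, depending only on $\Delta$, for which plain Flow-INF is consistent and*

$$\limsup_{T\to\infty}\ \sup_{\mathcal E(m,\Delta)}\ \max_{i>m}\frac{n_i}{\log T}\le\frac m{d(\Delta)}.$$

The lower bound uses only oblivious Bernoulli losses in which each dominated arm has a fixed gap to another single arm. The upper bound allows adaptive adversaries and domination by mixtures.

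### 4.4 Intuition Behind the Factor $m$

Tsallis-INF samples a bad arm a constant number of times whenever time doubles. Its estimated cumulative gaps therefore fluctuate on the scale of their means. Zimmert and Seldin (2021, Section 4.3) point this out, and it has since been studied in detail for stochastic losses (Zhan et al., 2026; arXiv:2612.42828). In particular, two bad arms are ranked in the wrong order with constant probability. This is harmless while they remain bad. If the leader deteriorates, however, the wrong one succeeds it.

To avoid this, a learner that adopts a new leader must check that no neglected arm dominates it. An error costs order $T$ dominated plays, so the check needs error probability about $1/T$. Old samples do not help: they show that the neglected arm used to be bad, but so was the new leader. Each of the $m$ possible leaders therefore requires its own Lai–Robbins test.

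In Flow-INF, $D_{ij}$ is the margin by which row $i$ can afford to ignore arm $j$. The plain version keeps $\rho_j$ bounded, so, roughly, $\exp(2x_j^2/N_j)\lesssim\prod_{i\ne j}D_{ij}$. For a dominated arm we have $x_j\gtrsim\Delta N_j$, and at most $m$ factors on the right are of order $T$. This suggests $2\Delta^2N_j\lesssim m\log T$.

## 5 Corruptions and Iterated Dominance

Suppose (1) holds with $\Delta-c_t$ in place of $\Delta$, where $c_t\ge0$ and $\mathbb E\sum_tc_t\le C$. Then (2) holds. Whenever (2) holds, Theorem 2 and the inequality $\sqrt{n_i\Lambda/2}\le\Delta n_i/2+\Lambda/(4\Delta)$ give

$$n_i\le\Big(\frac1{2\Delta^2}+\frac2\Delta\Big)\Lambda+\frac{2(C+\gamma(n_i))}\Delta.\tag{7}$$

Since $\gamma(n)=o(n)$, both versions have $n_i=O(\log T+C)$ for fixed $K$ and $\Delta$.

**Corollary 6.** *Suppose every player in a finite game with losses in $[0,1]$ independently runs either version of Flow-INF. Then each action removed by iterated strict dominance is played $O(\log T)$ times in expectation.*

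*Proof.* We use induction on the stage of elimination. Let action $i$ be dominated with margin $\Delta$ against all opponent profiles that survive the earlier stages. Then (2) holds with $C$ equal to twice the expected number of rounds in which some opponent plays an action removed earlier. By the induction hypothesis, $C=O(\log T)$. ∎

The constant obtained this way can be exponential in the number of stages. The corollary therefore complements the polynomial elimination times of Wu et al. (2022) and Wang et al. (2022).

## 6 Proofs

### 6.1 Overview and Key Lemmas

Let $\Phi_t=P_t(x_t)$. Since $x_{T+1,i}>\hat R_{T,ij}$ for all $j$, it is enough to bound the coordinates of $x_{T+1}$. We first show that $\Phi_t$ stays small. After arm $k$ is played, we can move $x$ so that only $\rho_k$ changes among the $\rho_j$. In the plain version, the choice of $w_t$ makes the change in its denominator compensate for the change in its numerator. We then show that a small potential forces small coordinates.

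The following lemmas are proved in Appendix B.

**Lemma 7.** *Let $n\ge0$, $x\in\mathbb R$, $u\in[-b,1-b]$ and $\lambda=G_n'(x)/G_n(x)$. Then $0<\lambda<\bar\eta$, and:*

1. *If $\tau=0$, or if the parameters are the defaults and $0\le\tau\le1$, then*
$$G_{n+1}(x+u-\tau)\le G_n(x)\,(1+\lambda u-\lambda\tau/4).$$
2. *For every $\eta\in(0,\bar\eta]$,*
$$\eta x^+\le\psi(\eta)n+\log G_n(x)+1+\log(1+x^+).$$

**Lemma 8 (Stability).** *In the plain version, $\Phi_{T+1}\le Ke^{\bar\eta}$ on every sample path. In the hybrid version,*
$$\mathbb E\Phi_{T+1}\le5\sqrt{KT}+2K\theta_{T+1}\log\theta_{T+1}.$$

**Lemma 9 (Penalty).** *Let $T\ge3$ and $\bar x_i=\mathbb E[x_{T+1,i}^+]$. For all $i\in[K]$ and $\eta\in(0,\bar\eta]$,*

$$\eta\bar x_i\le\psi(\eta)n_i+\Lambda,$$

*where $\Lambda$ is given by (6) with $c$ depending only on $b$ and $\bar\eta$. In the hybrid version, also $\mathbb E[x_{T+1,0}]\le O(\sqrt{KT}+K^2\log(KT))$.*

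### 6.2 Proofs of the Upper Bounds

**Proof of Theorem 2.** By (3),

$$\overline{Reg}_T(i)\le\bar x_i+\sum_{t\le T}\tau_t\,\mathbb P(I_t=i).\tag{8}$$

The sum vanishes in the plain version. In the hybrid version, $\tau_t$ is decreasing and the probabilities add up to $n_i$. The sum is therefore at most

$$\sum_{t\le\lceil n_i\rceil}\tau_t\le\sum_{t\le\lceil n_i\rceil}\frac{4K^{3/2}\log(4Kt)}{\sqrt t}\le\gamma(n_i).$$

Apply Lemma 9 with $1/\eta=1+r$ and $r=\sqrt{n_i/(8\Lambda)}$. By (4), $\psi(\eta)/\eta\le1/(8r)$, so

$$\bar x_i\le\frac{n_i}{8r}+(1+r)\Lambda=\sqrt{n_i\Lambda/2}+\Lambda.$$

This proves (5).

For the plain version, summing over $i$ gives $\overline{Reg}_T\le\sqrt{KT\Lambda/2}+K\Lambda$, with $\Lambda=O(K\log(KT))$. Together with $\overline{Reg}_T\le T$, this proves the stated bound. For the hybrid version, use $\overline{Reg}_T\le\mathbb E[x_{T+1,0}]$ and Lemma 9. ∎

**Proof of Corollary 3.** In the plain version, (7) with $C=0$ and $\Lambda=O(K\log(KT))$ gives $n_j=O(K\log(KT)/\Delta_{\min}^2)$ for all $j\in S$. Insert this into (6), and use $n_j\le T$ for the other $m$ arms. We get

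$$\Lambda\le m\log T+O\big(K\log(K\log T/\Delta_{\min})\big),$$

and a second application of (7) proves the claim.

In the hybrid version, the first step gives $n_j=O(\log T)$ for $j\in S$, with a constant depending on $K$ and $\Delta_{\min}$. Hence $\gamma(n_j)=o(\log T)$ and $\Lambda\le(m+\frac52)\log T+o(\log T)$. Apply (7) again. ∎

**Proof of the upper bound in Theorem 5.** The function $\mu\mapsto\mathrm{kl}(\mu+\Delta,\mu)$ diverges as $\mu\to0$, and its derivative tends to $+\infty$ as $\mu\to1-\Delta$. It therefore has an interior minimizer $\mu$. With $\nu=\mu+\Delta$, the first-order condition reads

$$\log\frac{\nu(1-\mu)}{\mu(1-\nu)}=\frac\Delta{\mu(1-\mu)}=:\eta^*.\tag{9}$$

We have $1+\eta^*(1-\mu)=\nu/\mu$ and $1-\eta^*\mu=(1-\nu)/(1-\mu)>0$. So $b=\mu$ and $\bar\eta=\eta^*$ are valid parameters.

By (9), the convex function $f(u)=\eta^*u-\log(1+\eta^*u)$ takes equal values at $-\mu$ and $1-\mu$. Consequently

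$$\psi(\eta^*)=\nu f(1-\mu)+(1-\nu)f(-\mu)=\eta^*\Delta-d(\Delta).$$

By (8) and Lemma 9, $\eta\,\overline{Reg}_T(i)\le\psi(\eta)n_i+\Lambda$ for all $\eta\in(0,\eta^*]$. For a $\Delta$-dominated arm, the choice $\eta=\eta^*$ gives $d(\Delta)n_i\le\Lambda$. As in the previous proof, it follows that $\Lambda\le m\log T+O(\log\log T)$ uniformly over $\mathcal E(m,\Delta)$.

It remains to check consistency, for which we use $\psi(\eta)=O(\eta^2)$. Taking $\eta=T^{-1/2}$ and summing over arms gives $\overline{Reg}_T=O(\sqrt T\log T)$. For any $\delta>0$, some $\eta$ has $\eta\delta>\psi(\eta)$, so a $\delta$-dominated arm is played $O(\log T)$ times. ∎

The lower bound is proved in Appendix A.

## 7 Discussion

The logarithmic guarantee of Tsallis-INF does not hold for a single dominated arm among adversarial ones. Flow-INF provides such a guarantee by making each arm's regret self-bounding. The unavoidable cost is a factor equal to the number of undominated arms.

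Two gaps remain. The hybrid version has the factor $m+\frac52$, and we do not know whether $m$ itself is compatible with $O(\sqrt{KT})$ pseudo-regret for all $m$. Also, the exact constant in Theorem 5 uses parameters tuned to $\Delta$, whereas our bound for the default parameters loses a factor $1+O(\Delta)$. An adaptive baseline might attain the exact constant for all gaps at once.

## Appendix A. The Lower Bound in Theorem 5

We apply the change of measure of Lai and Robbins (1985), in the form given by Garivier et al. (2019), once in each of $m$ phases.

Let $\mu$ attain $d(\Delta)$. Fix $\delta\in(0,\Delta)$ with $\mu-2\delta>0$ and $\mu+\Delta+\delta<1$, and fix $\varepsilon\in(0,\delta/4)$. Put $t_0=0$ and $t_k=\lfloor\varepsilon^{m-k}T\rfloor$ for $1\le k\le m$. Phase $k$ consists of the rounds in $(t_{k-1},t_k]$ and has length $L_k=\Theta(T)$.

Environment $A$ has independent Bernoulli losses with the following means:

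- arm 1 has mean $\mu$ throughout;
- arm $k\in\{2,\dots,m\}$ has mean $\mu-\delta$ in phase $k$ and $\mu+\Delta+\delta$ otherwise;
- every arm $j>m$ has mean $\mu+\Delta$ throughout.

Thus $A\in\mathcal E(m,\Delta)$, and in phase $k$ arm $k$ is the best by at least $\delta$.

Let $F_k$ be the event that arm $k$ is played in at least half of the rounds of phase $k$. The pseudo-regret up to time $t_k$ is at least $\frac12\delta L_k\mathbb P_A(F_k^c)-t_{k-1}$. It is also at most $o(T)$, as we see by setting all losses after $t_k$ to zero and using consistency. Since $t_{k-1}/L_k\le2\varepsilon+o(1)$,

$$\mathbb P_A(F_k)\ge1-4\varepsilon/\delta-o(1).$$

Fix $j>m$ and $k\le m$. Obtain environment $B$ from $A$ by setting the mean of arm $j$, in every round, to the mean of arm $k$ minus $\delta$. Arm $k$ is $\delta$-dominated in $B$. By consistency and Markov's inequality, $\mathbb P_B(F_k)\le T^{-1+o(1)}$.

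Up to time $t_k$, the two environments differ only on arm $j$ in phase $k$. There its mean under $B$ is $\mu-\delta$ or $\mu-2\delta$. Let $M_{k,j}$ be the number of plays of arm $j$ in phase $k$. The chain rule and the data processing inequality give

$$\mathbb E_A[M_{k,j}]\,\mathrm{kl}(\mu+\Delta,\mu-2\delta)\ge\mathrm{kl}\big(\mathbb P_A(F_k),\mathbb P_B(F_k)\big)\ge\mathbb P_A(F_k)\log\frac1{\mathbb P_B(F_k)}-\log2.$$

Summing over $k$ shows that, in environment $A$, every $j>m$ satisfies

$$n_j\ge\frac{m\,(1-4\varepsilon/\delta-o(1))\log T}{\mathrm{kl}(\mu+\Delta,\mu-2\delta)}.$$

Let $T\to\infty$, then $\varepsilon\to0$, and then $\delta\to0$. ∎

## Appendix B. Support Lemmas for Section 6

### B.1 Existence of the Minimizer

Both $\log G_n$ and $-\log$ are strictly convex. Hence $\log\rho_j$, $\rho_j$ and $P_t$ are strictly convex in $x$.

Every coordinate is bounded below on the domain. As $X=\max_ix_i\to\infty$, each $\log D_{ij}$ is at most $\log X+O(1)$, while $\log G_n$ is nonnegative and grows linearly at $+\infty$. So $P_t\to\infty$ in both versions. On bounded sets, every $\log\rho_j$ is bounded below, and it diverges when some $D_{ij}\to0$. The sublevel sets of $P_t$ are therefore compact, and the minimizer exists and is unique.

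### B.2 Proof of Lemma 7

The range of $\lambda$ follows from $G_n'(x)=\int_0^{\bar\eta}\eta e^{\eta x-\psi(\eta)n}d\eta$.

*Part 1.* By the definition of $\psi$, we have $e^{\eta(u-\tau)-\psi(\eta)}\le(1+\eta u)e^{-\eta\tau}$. The right side is at most $1+\eta u-\eta\tau/4$. This is trivial for $\tau=0$. In the other case it follows from $1+\eta u\ge\frac12$ and $1-e^{-\eta\tau}\ge\eta\tau/2$. Multiply by $e^{\eta x-\psi(\eta)n}$, integrate over $\eta$, and add 1.

*Part 2.* If $\eta x\le1$, the claim follows from $G_n\ge1$. Otherwise, restrict the integral to $[\eta-1/x,\eta]$. Since $\psi$ is nondecreasing, $G_n(x)\ge x^{-1}e^{\eta x-1-\psi(\eta)n}$. ∎

### B.3 Proof of Lemma 8

Fix a round $t$ and evaluate all quantities at $x=x_t$. Write $w$, $u$, $\tau$, $\theta$ for their values in that round, and let $\lambda_j=G'_{N_{t-1,j}}(x_j)/G_{N_{t-1,j}}(x_j)$. With the convention $w_0=1$, define

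$$a_j=\sum_{i\in\mathcal R\setminus\{j\}}\frac{w_i}{w_jD_{ij}}.$$

**Balance equations.** For $i\in[K]$, the condition $\partial P_t/\partial x_i=0$ is

$$p_i\lambda_i=\sum_{j\in[K]\setminus\{i\}}\frac{p_j}{D_{ij}}.\tag{10}$$

In the plain version, the stationary flow out of $j$ is therefore $w_jp_j\lambda_j$. The flow into $j$ is $w_jp_ja_j$. Hence

$$a_j=\lambda_j<\bar\eta.\tag{11}$$

In the hybrid version, $\partial P_t/\partial x_0=0$ says that the numbers $r_j=v_j+p_j/D_{0j}$ sum to one. The flow out of $j$ is $w_j(p_j\lambda_j+1-r_j)$. The flow into $j$ is $(1-w_j)r_j+p_j\sum_{i\in[K]\setminus\{j\}}w_i/D_{ij}$. Equating them gives

$$1+p_j\lambda_j=\frac{v_j}{w_j}+p_ja_j,\qquad\text{and so}\qquad a_j\le\lambda_j+\frac1{p_j}\le\frac65.\tag{12}$$

**One step.** Suppose $I_t=k$. Add $u-\tau$ to coordinate $k$ of $x$ and, in the hybrid version, add $u$ to coordinate 0. Let primes denote values at this new point, with the updated $N$ and $\hat R$. Then $D'_{ij}=D_{ij}$ for $j\ne k$, and

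$$D'_{ik}=D_{ik}(1+\alpha_iu),\qquad \alpha_i=\frac{w_i}{w_kD_{ik}},\qquad\sum_i\alpha_i=a_k.$$

By (11) or (12), $1+a_ku>0$, so the new point is feasible. The numbers $\alpha_iu$ have a common sign and exceed $-1$, so $\prod_i(1+\alpha_iu)\ge1+a_ku$. By Lemma 7,

$$\frac{\rho'_k}{\rho_k}\le\frac{1+\lambda_ku-\lambda_k\tau/4}{1+a_ku},\qquad \rho'_j=\rho_j\quad(j\ne k).\tag{13}$$

**Plain version.** By (11) and (13), $\Phi_{t+1}\le\sum_j\rho'_j\le\Phi_t$. Finally, $\Phi_1\le P_1(1,\dots,1)=KG_0(1)=Ke^{\bar\eta}$.

**Hybrid version.** First keep the coefficients $t$ and $\theta$ fixed. The potential changes in three places.

- The term $x_0$ changes by $u$.
- The term $t/(4D_{0k})$ changes by
$$-\frac{v_k}{w_k}\cdot\frac u{1+\alpha_0u}\le-\frac{v_k}{w_k}\cdot\frac u{1+a_ku},$$
because $u/(1+\alpha u)$ is nonincreasing in $\alpha$ for either sign of $u$.
- By $\log y\le y-1$ and (13), the terms involving $\rho_k$ change by at most
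$$p_k\Big(\frac{\rho'_k}{\rho_k}-1\Big)\le\frac{p_k(\lambda_k-a_k)u-p_k\lambda_k/\theta}{1+a_ku}.$$

By (12), the three changes add up to at most

$$u-\frac{u+p_k\lambda_k/\theta}{1+a_ku}=\frac{a_ku^2-p_k\lambda_k/\theta}{1+a_ku}\le\frac58\Big(a_k-\frac{p_k\lambda_k}\theta\Big),$$

where we used $u^2\le\frac14$ and $\frac25\le1+a_ku\le\frac85$.

Let $W=\sum_j1/D_{0j}$. Since $p_j\ge\theta$ for all $j$, equation (10) gives

$$\sum_kw_ka_k=W+\sum_{i\in[K]}w_i\sum_{k\ne i}\frac1{D_{ik}}\le W+\sum_{i\in[K]}\frac{w_ip_i\lambda_i}\theta.$$

The conditional expectation of the change is therefore at most $\frac58W$.

Now update the coefficients. Replacing $t$ by $t+1$ adds $\sum_j1/(4D'_{0j})\le\frac58W$, because $D'_{0j}\ge\frac25D_{0j}$. For every $\rho>0$,

$$\frac{\partial}{\partial\theta}\Big(\theta\log\rho+\frac\rho\theta\Big)=\log\rho-\frac\rho{\theta^2}\le2\log\theta.$$

Also $W=2t^{-1/2}\sum_j\sqrt{v_j}\le2\sqrt{K/t}$, because $\sum_jv_j\le1$. Altogether,

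$$\mathbb E_t\Phi_{t+1}\le\Phi_t+\frac52\sqrt{\frac Kt}+2K(\theta_{t+1}-\theta_t)\log\theta_{t+1}.$$

Evaluating $P_1$ at the point with coordinate 0 equal to $\sqrt K$ and all others equal to 1 gives $\Phi_1\le\frac54\sqrt K+K\theta_1+Ke/5\le2K\theta_1$. Summing over $t$ proves the claim. ∎

### B.4 Proof of Lemma 9

Evaluate all quantities in round $T+1$ at $x=x_{T+1}$, and set

$$g_j=\log G_{N_{T,j}}(x_j)\ge0,\qquad X=\max_{i\in\mathcal R}x_i^+,\qquad Y=\sum_{i,j}|\hat R_{T,ij}|,\qquad Z=1+X+Y.$$

Then $D_{ij}\le Z$ and $\mathbb EY\le3KT$. We will repeatedly use the inequality

$$s\log z\le z/2+s\log(2s)\qquad(s,z>0).\tag{14}$$

We first show that $X$ is integrable and that

$$\mathbb Eg_j\le A+\sum_{i\in[K]\setminus\{j\}}\log(1+\bar x_i+2n_i),\tag{15}$$

where $A=\bar\eta+\log K$ in the plain version and $A=\frac52\log T+O(\log K)$ in the hybrid version.

**Plain version.** Lemma 8 gives $\rho_j\le e^A$, that is, $g_j\le A+\sum_{i\ne j}\log D_{ij}$. By Lemma 7,

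$$\bar\eta X\le\psi(\bar\eta)T+A+1+K\log Z.$$

So $X$ is integrable by (14). By (3), $\mathbb ED_{ij}\le\bar x_i+2n_i$, and Jensen's inequality gives (15).

**Hybrid version.** Write $\theta=\theta_{T+1}$. Each $\rho_j$ has $K$ factors in its denominator, so

$$\Phi_{T+1}\ge x_0+\theta\sum_jg_j-\theta K^2\log Z+\frac1\theta\sum_j\rho_j.\tag{16}$$

Feasibility gives $x_0\ge-Y$, and hence $x_0^+\le x_0+Y$. Lemma 7 with $\eta=1$ gives $x_j^+\le T+g_j+1+\log Z$ for $j\in[K]$. Therefore

$$X\le x_0+Y+T+1+\log Z+\theta\sum_jg_j.$$

Combining this with (16) yields

$$Z+\frac1\theta\sum_j\rho_j\le\Phi_{T+1}+2Y+T+2+(\theta K^2+1)\log Z.$$

Apply (14), take expectations, and use Lemma 8 and $\theta=O(\sqrt T)$. We obtain

$$\mathbb EZ=O(K^3T),\qquad \mathbb E\rho_j=O(K^3T^{3/2}).$$

Since $g_j\le\log\rho_j+\log Z+\sum_{i\in[K]\setminus\{j\}}\log D_{ij}$, Jensen's inequality gives (15). Inequality (16) also gives

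$$\mathbb Ex_0\le\mathbb E\Phi_{T+1}+\theta K^2\log\mathbb EZ\le O\big(\sqrt{KT}+K^2\log(KT)\big),$$

which is the last claim of the lemma.

**Finishing the proof.** Let $\Lambda_0=1+A+\sum_{i=1}^K\log(1+\bar x_i+2n_i)$. Take expectations in part 2 of Lemma 7, and apply (15) and Jensen's inequality. This gives

$$\eta\bar x_j\le\psi(\eta)n_j+\Lambda_0\qquad\text{for all }j\in[K],\ \eta\in(0,\bar\eta].$$

It remains to show that $\Lambda_0\le\Lambda$. The choice $\eta=\bar\eta$ gives $1+\bar x_j+2n_j\le c_1(1+n_j)(1+\Lambda_0)$, where $c_1$ depends only on $b$ and $\bar\eta$. Thus

$$\Lambda_0\le1+A+\sum_j\log(1+n_j)+K\log c_1+K\log(1+\Lambda_0).$$

By (14), $\Lambda_0=O(K\log(KT))$. Substituting this into the last term bounds that term by $O(K\log(K\log T))$. Hence $\Lambda_0\le\Lambda$ for a sufficiently large $c$. ∎

## Appendix C. Proof of Theorem 1

Tsallis-INF plays $w_{t,i}=\kappa t/(\hat L_{t-1,i}-\nu_t)^2$, where $\hat L_t=\sum_{s\le t}\hat\ell_s$ and $\nu_t<\min_i\hat L_{t-1,i}$ normalizes the weights. Here $\kappa=1$ for importance-weighted estimators and $\kappa=\frac14$ for reduced-variance estimators. Let $y_{t,i}=\hat L_{t-1,i}-\min_j\hat L_{t-1,j}$. With three arms the largest weight is at least $\frac13$, so

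$$\frac t{4(y_{t,i}+\sqrt{3t})^2}\le w_{t,i}\le\frac t{y_{t,i}^2}.\tag{17}$$

Both estimators have the form $\hat\ell_{t,i}=\beta+\mathbb 1_t(i)(\ell_{t,i}-\beta)/w_{t,i}$, where $\beta\in\{0,\frac12\}$ is determined before the draw.

We use the loss vector $(\frac12,\frac34,1)$ for an initial period and $(1,\frac12,\frac34)$ afterwards. All losses are at least $\frac12$, so $0\le\hat\ell_{t,i}\le1/w_{t,i}$. The estimate of the played arm is at least $\max\{\ell_{t,i},(\ell_{t,i}-\frac12)/w_{t,i}\}$.

**Step 1: arm 1 takes the lead.** If the first vector is used forever, the pseudo-regret after $s$ rounds is $O(\log s)$ (Zimmert and Seldin, 2021, Theorem 1). Hence there are a constant $c_1$ and infinitely many $s$ with $\mathbb E[w_{s+1,2}+w_{s+1,3}]\le c_1/s$. Fix a large such $s$.

By Markov's inequality, with probability at least $\frac12$ we have both $w_{s+1,2}+w_{s+1,3}\le4c_1/s$ and $\hat L_{s,3}\le4s$. On this event, (17) gives $\hat L_{s,i}-\hat L_{s,1}\ge\sigma s$ for $i=2,3$, with a constant $\sigma\in(0,1]$.

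**Step 2: arms 2 and 3 are ranked wrongly.** Keep the first vector for another $h=\lfloor\sigma s/4\rfloor$ rounds. On the event of Step 1, induction over these rounds shows that

$$y_{t,i}\ge\frac{\sigma s}2,\qquad w_{t,i}\le\frac8{\sigma^2s}\quad(i=2,3),\qquad w_{t,1}\ge\frac12,\qquad\hat\ell_{t,1}\le2.$$

Each play of arm 2 therefore adds at least $\sigma^2s/32$ to its cumulative estimate. So $r=\lceil76\cdot32/\sigma^2\rceil$ plays bring that estimate to at least $76s$. Until it gets there, (17) gives $w_{t,2}\ge c_2/s$ for a constant $c_2>0$.

Generate the actions from independent uniform variables $U_t$. Play arm 2 when $U_t\le w_{t,2}$, and arm 3 when $U_t>1-w_{t,3}$. Consider the event that at least $r$ of these $h$ variables are at most $c_2/s$ and none exceeds $1-8/(\sigma^2s)$. It is independent of the first $s$ rounds, and by the Poisson limit its probability tends to a positive constant. When it occurs together with the event of Step 1, arm 3 is not played in these rounds and

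$$\hat L_{s+h,2}\ge76s,\qquad \hat L_{s+h,3}\le4s+h/2\le5s.$$

**Step 3: arm 3 succeeds arm 1.** Use the second vector for $80s$ rounds, so that $T=81s+h\le82s$. The increase of $\hat L_{t,3}$ over these rounds is nonnegative and has conditional mean $60s$. With conditional probability at least $\frac17$, it is at most $70s$.

Let $F$ be the intersection of the three events. Then $\mathbb P(F)\ge c_3$ for a constant $c_3>0$, and $\hat L_{T,3}\le75s$ on $F$. By (17), on $F$ any arm whose cumulative estimate is at least $76s$ has weight at most $82/s$. This applies to arm 2 throughout the last $80s$ rounds. It applies to arm 1 after at most $76s$ plays, because each play adds at least 1 to its estimate.

The expected number of these rounds in which an arm of weight at most $82/s$ is played is $O(1)$. Hence $n_3\ge c_3(80s-76s)-O(1)=\Omega(T)$. ∎
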